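\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\JG}{J_{GUE}}

\title{The upper tail of directed percolation in thin rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the upper tail rate function of Brownian directed percolation to models driven by any L\'evy process, or any i.i.d.\ lattice weights, with mean zero and variance one. For $n$ lines of length $N$, with $n\to\infty$ and $N/n\to\infty$, we compute the logarithm of the probability that the passage time exceeds $2(1+r)\sqrt{nN}$, up to an error of smaller order than its Brownian value. No further assumption is needed if $r$ is bounded away from zero and $r=o(\sqrt{N/n})$. Given a moment of order $p>2$, the formula also holds for $r\to0$ with $r\gg\max\{n^{-2/3},(n/N)^{1/2-1/p}\}$. It yields a necessary and sufficient condition for the GUE rate function, and explicit transitions for stretched exponential and power law tails.
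\end{abstract}

\section{Introduction and results}

Directed percolation can be driven by any process with stationary independent increments. Let $X$ be a L\'evy process or a random walk $X(t)=\sum_{1\le j\le t}\omega_j$ with i.i.d.\ steps. We assume throughout that
\[
\E X(1)=0,\qquad \E X(1)^2=1 .
\]
Let $\nu$ be the L\'evy measure in the first case and the law of $\omega_1$ in the second, and put $\bar\nu(x)=\nu([x,\infty))$. Place independent copies $X_1,\dots,X_n$ of $X$ on $n$ lines of integer length $N$. A path $\pi$ is a sequence $0=t_0\le t_1\le\dots\le t_n=N$. In the two cases its weight is, respectively,
\[
X(\pi)=\sum_{i=1}^n\bigl(X_i(t_i)-X_i(t_{i-1})\bigr),\qquad
X(\pi)=\sum_{i=1}^n\ \sum_{j=\lceil t_{i-1}\rceil\vee1}^{\lceil t_i\rceil\vee 1}\omega_{i,j}.
\]
The last passage time is $G=\sup_\pi X(\pi)$. For a random walk this is the usual maximum over up-right lattice paths from $(1,1)$ to $(n,N)$. For Brownian motion we denote it by $L_n(N)$, and allow real $N$.

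Glynn and Whitt \cite{GW} obtained the Brownian model as the limit of the lattice model for fixed $n$. The variable $L_n(1)$ has the law of the top eigenvalue of a GUE matrix \cite{Bar,GTW}, so $L_n(N)$ is close to $2\sqrt{nN}$, with Tracy--Widom fluctuations \cite{TW}. Much of this persists for general weights when $N/n$ is large. See Martin \cite{Mar} for the law of large numbers, and \cite{BS,BM,MZ} for fluctuations in sufficiently thin rectangles.

Our starting point is the Brownian upper tail. For each $r>0$,
\begin{equation}\label{eq:GUE}
\lim_{n\to\infty}-\frac1n\log\P\bigl(G\ge2(1+r)\sqrt{nN}\bigr)=\JG(r):=4\int_0^r\sqrt{x(x+2)}\,dx
\end{equation}
when $X$ is Brownian motion. By scaling, $N$ plays no role here. This is the main theorem of Janjigian \cite{Jan}, who gave a queueing proof; the random matrix proof follows \cite{BDG}. In the Brownian setting there are also sharp asymptotics \cite{EKS}, a process level principle \cite{DM}, and rate functions for other initial conditions \cite{Wei}. For nonnegative unbounded weights with an exponential moment and $N\asymp n$, Agarwal \cite{Aga} proves a metric level principle in terms of a one-point rate function that is in general not explicit.

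The closest earlier work is that of Ibrahim \cite{Ibr}, who proved \eqref{eq:GUE} for the lattice model in three situations:
\begin{itemize}
\item Gaussian weights and $n=o(N/\log N)$;
\item $\E e^{c|\omega_1|}<\infty$ for some $c>0$ and $n=o(N/(\log N)^2)$;
\item $\E e^{c|\omega_1|^\gamma}<\infty$ with $0<\gamma<1$ and $n=o(N^a)$ for some $a<\gamma/(2\gamma+2)$.
\end{itemize}
For $r<1$ he also obtained upper bounds $Ce^{-nr^{3/2}/C}$, assuming an exponential moment and $n=N^a$ with $a<3/7$. He expected his results to hold in wider rectangles. We determine exactly when \eqref{eq:GUE} holds in thin rectangles and what replaces it otherwise, and we allow $r$ to tend to zero or infinity.

Write $J_{k,t}(x)=t^{-1}\int_{2\sqrt{kt}}^x\sqrt{u^2-4kt}\,du$ for $x\ge2\sqrt{kt}$, and $J_{k,t}(x)=0$ for smaller $x$. Abbreviate $J=J_{n,N}$ and $\ell=N/n$. Given $r>0$, set
\[
z=2(1+r)\sqrt{nN},\qquad D=z-2\sqrt{nN},\qquad v=J(z)=n\JG(r),
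\]
\[
M=\frac1{J'(z)}=\frac{\sqrt\ell}{2\sqrt{r(r+2)}},\qquad A=M^2\max\{1,M/\sqrt\ell\}^3 .
\]
Assign to a jump of size $x\ge M$ the cost $\psi(x)=-\log\bigl(A\sqrt{x/M}\,\bar\nu(x)\bigr)$, and define
\begin{equation}\label{eq:Phi}
\Phi=\inf\Bigl\{J\Bigl(z-\sum_{i=1}^mx_i\Bigr)+\sum_{i=1}^m\psi(x_i)\ :\ m\ge0,\ x_1,\dots,x_m\in[M,z]\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\to\infty$ and $\ell\to\infty$. Suppose that $r=r_n$ satisfies one of the following.
\begin{itemize}
\item[\rm(I)] $\liminf r>0$ and $r=o(\sqrt\ell)$.
\item[\rm(II)] $r\to0$ and $nr^{3/2}\to\infty$, and there is $p>2$ with $\E|X(1)|^p<\infty$ and $r\ell^{1/2-1/p}\to\infty$.
\end{itemize}
Then
\[
-\log\P(G\ge z)=\Phi+o(v).
\]
\end{theorem}

No regularity of the tail $\bar\nu$ is required. For Brownian motion $\nu=0$ and $\Phi=v$, so the theorem contains \eqref{eq:GUE}; that case is an input to the proof. The condition $r=o(\sqrt\ell)$ cannot be weakened to $r=O(\sqrt\ell)$, since bounded weights give $G=O(N)$. We do not claim that the lower limit $\ell^{1/p-1/2}$ in (II) is optimal.

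\begin{corollary}\label{cor:iff}
Let $n\to\infty$ and $\ell\to\infty$. Then \eqref{eq:GUE} holds for every $r>0$ if and only if
\begin{equation}\label{eq:crit}
\inf_{1\le u\le n}\ -\frac1u\log\bigl(\ell\,\bar\nu(u\sqrt\ell)\bigr)\longrightarrow\infty .
\end{equation}
\end{corollary}

The variational problem simplifies for the usual classes of tails.

\begin{corollary}\label{cor:ex}
Let $n\to\infty$ and $\ell\to\infty$.
\begin{itemize}
\item[\rm(a)] If $\bar\nu(x)\le e^{-cx}$ for some $c>0$ and all large $x$, then $-\log\P(G\ge z)\sim n\JG(r)$ under {\rm(I)} or {\rm(II)}.
\item[\rm(b)] If $-\log\bar\nu(x)\sim cx^\gamma$ with $c>0$ and $0<\gamma<1$, then under {\rm(I)} or {\rm(II)},
\[
-\log\P(G\ge z)=\min_{0\le y\le D}\{J(z-y)+cy^\gamma\}+o(v).
\]
Moreover, \eqref{eq:GUE} holds for every $r>0$ if and only if $n=o(N^{\gamma/(2-\gamma)})$. If instead $c(nN)^{\gamma/2}/n\to\kappa<\infty$, the limit in \eqref{eq:GUE} equals $\min_{0\le u\le r}\{\JG(r-u)+\kappa(2u)^\gamma\}$.
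\item[\rm(c)] Suppose that $\bar\nu(x)=x^{-\alpha+o(1)}$ with $\alpha>2$, and that $\E|X(1)|^p<\infty$ for all $p<\alpha$. Let $n=N^{a+o(1)}$ with $0<a<3(\alpha-2)/(7\alpha-6)$, and put $\beta=\alpha(\frac12-\frac a6)-1-\frac{2a}3>0$. If $t\to\infty$ and $t=N^{o(1)}$, then
\[
-\log\P\bigl(G\ge2\sqrt{nN}+tN^{1/2}n^{-1/6}\bigr)=\min\bigl\{\tfrac43t^{3/2},\,\beta\log N\bigr\}+o(t^{3/2}).
\]
\end{itemize}
\end{corollary}

Thus a one-sided exponential moment gives \eqref{eq:GUE} for every $n=o(N)$, and the exponent $\gamma/(2\gamma+2)$ of \cite{Ibr} is replaced by the sharp value $\gamma/(2-\gamma)$. Part (c) locates the point at which the Tracy--Widom tail ends, including its constant.

\subsection{Small jumps and big jumps}

Call a jump of $X_i$ \emph{big} if its absolute value is at least $M$. In the L\'evy case, let $\tilde X_i$ be $X_i$ with its big jumps removed. In the lattice case, let $\tilde X_i$ be the walk obtained by replacing each big step by an independent sample of $\omega_1$ conditioned on $|\omega_1|<M$. In both cases the processes $\tilde X_i$ are independent of the locations and sizes of the big jumps. Let $\sum^+$ denote a sum over the sizes $x$ of the positive big jumps collected by $\pi$. Then
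\begin{align}
X(\pi)&\le\tilde X(\pi)+\textstyle\sum^+(x+M),\label{eq:up}\\
X(\pi)&\ge\tilde X(\pi)+\textstyle\sum^+(x-M)\quad\text{if $\pi$ collects no negative big jump.}\label{eq:low}
\end{align}

We first replace $\tilde X$ by Brownian motion, for all paths at once. Comparison with Brownian motion is the method of \cite{BS,BM,Ibr}. Here the coupling is restarted on short pieces of each line, so that a path only pays for the pieces it visits.

It then remains to study Brownian percolation with sparse independent rewards. The competition in \eqref{eq:Phi} between a Gaussian cost and big jumps is familiar from Nagaev's work on sums \cite{Nag}. The factor $A$ counts the useful positions for a jump of size about $M$. In regime (II), a stretch of $k\asymp r^{-3/2}$ lines has fluctuations of order $M$, and its geodesic is expected to explore an area $k^{5/3}\ell\asymp A$. This is the count behind the predicted fifth moment threshold for heavy-tailed polymers \cite{BBP}. Larger jumps justify longer detours, which explains the factor $\sqrt{x/M}$. Lemma \ref{lem:chains} derives the count we need from the variational formula for the Lyapunov exponents in \cite{Jan}.

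\section{Proof of Theorem \ref{thm:main}}

Fix a small $\eps>0$. Constants $c,C$ do not depend on $n$ or $\eps$. We write $\rho(\eps)$ for quantities that do not depend on $n$ and tend to zero with $\eps$. All of these may change from line to line, and inequalities are asserted for large $n$. A sequence of events is \emph{negligible} if, for every $K$, its probability is eventually at most $e^{-Kv}$.

On $[2\sqrt{nN},\infty)$ the function $J'$ is increasing and concave, and it starts from zero. Hence
\begin{equation}\label{eq:J}
\frac D{2M}\le v\le\frac DM,\qquad J'\le\frac1M\ \text{ on }(-\infty,z],\qquad J'\le\frac2M\ \text{ on }(-\infty,z+D].
\end{equation}
The definitions give the following orders of magnitude:
\begin{equation}\label{eq:scales}
\begin{aligned}
&\text{(I)}&&M\asymp\sqrt\ell/r,&&v\asymp nr^2\asymp N/M^2,&&A\asymp M^2,&&z\asymp D;\\
&\text{(II)}&&M\asymp\sqrt{\ell/r},&&v\asymp nr^{3/2},&&A\asymp\ell r^{-5/2},&&z\asymp n\sqrt\ell .
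\end{aligned}
\end{equation}
In both regimes $M\to\infty$, $v\to\infty$ and $v=o(N)$. Put $\tau=\int_{|x|\ge M}x^2\,\nu(dx)$, which tends to zero. Then
\begin{equation}\label{eq:eta}
\eta:=\Bigl(1+\frac nv\Bigr)\frac Nv\,\frac\tau{M^2}\longrightarrow0 .
\end{equation}
Indeed, $\eta\asymp\tau$ under (I). Under (II) we have $\tau\le CM^{2-p}$, so
$\eta\le C\ell r^{-3}M^{-p}\le C(r\ell^{1/2-1/p})^{-p}r^{3p/2-3}$.
Since $A\le C(1+n/v)N/v$ and $\bar\nu(x)\le\tau/x^2$ for $x\ge M$, we obtain
\begin{equation}\label{eq:psi}
e^{-\psi(x)}\le C\eta\,(M/x)^{3/2},\qquad x\ge M.
\end{equation}
In particular $\inf_{x\ge M}\psi(x)\to\infty$ and $0\le\Phi\le v$.

We use the following facts from \cite[Section 2]{Jan}. The Lyapunov exponent $\lim_j j^{-1}\log\E e^{\theta L_{jk}(jt)}$ equals
\begin{equation}\label{eq:Lambda}
\Lambda_{k,t}(\theta)=\int_0^\theta\sqrt{4kt+t^2u^2}\,du=\inf_{a>0}\Bigl\{t\Bigl(\frac{\theta^2}2+a\theta\Bigr)+k\log\Bigl(1+\frac\theta a\Bigr)\Bigr\},\qquad\theta\ge0,
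\end{equation}
and $J_{k,t}(x)=\sup_{\theta\ge0}\{\theta x-\Lambda_{k,t}(\theta)\}$. By superadditivity the limit is a supremum, so
\begin{equation}\label{eq:mgf}
\E e^{\theta L_k(t)}\le e^{\Lambda_{k,t}(\theta)}\qquad\text{for all }k\ge1\text{ and }t,\theta\ge0 .
\end{equation}
Write $\Lambda=\Lambda_{n,N}$ and note that $\Lambda'(1/M)=z$. We also use that $k^{-1/3}(L_k(k)-2k)$ converges in law to the Tracy--Widom distribution $F$, which is continuous and satisfies $-\log(1-F(T))\sim\frac43T^{3/2}$ as $T\to\infty$ \cite{Bar,GTW,TW}. With scaling, this gives $c_0>0$ such that
\begin{equation}\label{eq:c0}
\P\bigl(L_{k+1}(t)\ge2\sqrt{kt}\bigr)\ge c_0\qquad\text{for all }k\ge1,\ t>0 .
\end{equation}
The next bound is known in a much sharper form \cite{EKS}. We include a short proof.

\begin{lemma}\label{lem:BM}
If $k\to\infty$ and $J_{k,t}(x)\to\infty$, then $\log\P(L_k(t)\ge x)\ge-(1+o(1))J_{k,t}(x)$.
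\end{lemma}

\begin{proof}
By scaling take $t=k$ and $x=2(1+s)k$. We may assume that $s$ converges in $[0,\infty]$. A finite positive limit is covered by \eqref{eq:GUE} and monotonicity. If $s\to\infty$, use the path that stays on the first line, together with $J_{k,k}(x)\sim x^2/(2k)$.

If $s\to0$, then $J_{k,k}(x)\sim\frac43k(2s)^{3/2}$. Fix $T>0$, and let $q=\lceil k(2s/T)^{3/2}\rceil$ and $j=\lfloor k/q\rfloor$. Both tend to infinity. By concatenation, $L_k(k)$ dominates a sum of $q$ independent copies of $L_j(k/q)$. Each copy is at least $x/q$ with probability
\[
\P\bigl(L_j(j)\ge2j+(T+o(1))j^{1/3}\bigr)\longrightarrow1-F(T).
\]
Take the $q$th power, and let $T\to\infty$ after $k\to\infty$.
\end{proof}

We now replace the small jumps by a Brownian environment.

\begin{proposition}\label{prop:couple}
There is a coupling with independent standard Brownian motions $B_1,\dots,B_n$ in which $(\tilde X,B)$ is independent of the big jumps and $\{\sup_\pi|\tilde X(\pi)-B(\pi)|>\eps D\}$ is negligible for every $\eps>0$.
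\end{proposition}

\begin{proof}
Let $w=\lceil M^2\rceil$ under (I) and $w=\lceil\ell\rceil$ under (II), so that $w\le2M^2$. Cut each line into \emph{cells} $(jw,(j+1)w]$, and assign time $0$ to the first cell. We couple the increments independently in different cells, and independently of the big jumps, each time using the same coupling of $\tilde X$ and $B$ on $[0,w]$. Let $Y=\sup_{t\le w}|\tilde X(t)-B(t)|$ be the error in a cell. Since $B$ is continuous, each jump of $\tilde X$ in the cell has size at most $2Y$. The lattice weight on a line differs from the increment of the walk by at most two steps. So in both models,
\begin{equation}\label{eq:cells}
|\tilde X(\pi)-B(\pi)|\le6\sum_{\text{cells met by }\pi}Y .
\end{equation}

The mean $b$ and variance $\sigma^2$ of $\tilde X(1)$ satisfy $|b|\le2\tau/M$ and $|\sigma^2-1|\le C\tau$. Since the jumps are bounded by $M$, we have $\log\E e^{\theta(\tilde X(1)-b)}\le C_K\theta^2$ for $|\theta|\le K/M$. The Doob and Cauchy--Schwarz inequalities then show that, for any coupling,
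\begin{equation}\label{eq:UI}
\limsup_n\E e^{KY/M}<\infty\qquad\text{for every }K.
\end{equation}

Group the cells into $k\times k$ \emph{blocks}, extending the environment if necessary, with $k=1$ under (I) and $k=\lceil n/v\rceil$ under (II). Let $Z$ be the largest sum of the errors $Y$ over a set of cells in one block that is totally ordered in the coordinatewise order. We claim that the coupling can be chosen so that
\begin{equation}\label{eq:Z}
\E e^{KZ/M}\longrightarrow1\qquad\text{for every }K.
\end{equation}
This suffices. By \eqref{eq:scales}, the blocks met by a path form one of at most $2^{Cv}$ up-right sequences, each of length at most $Cv$. By \eqref{eq:cells} and independence, the event in the proposition has probability at most $4^{Cv}e^{-K\eps D/(6M)}$. Here $D/M\ge v$ and $K$ is arbitrary.

Under (I), the processes $X$ and $\tilde X$ agree on $[0,w]$ with probability at least $1-w\tau/M^2\to1$. Donsker's theorem and the Skorokhod representation give a coupling with $Y/M\to0$ in probability. As $Z=Y$, \eqref{eq:UI} implies \eqref{eq:Z}.

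Under (II) we use Sakhanenko's theorem \cite{Sak}. For $p>2$, independent centered variables $\xi_i$ can be coupled with independent centered Gaussian variables $\zeta_i$ of the same variances so that
\[
\E\max_{j\le w}\Bigl|\sum_{i\le j}(\xi_i-\zeta_i)\Bigr|^p\le C_p\sum_{i\le w}\E|\xi_i|^p .
\]
The $p$th moment of $\tilde X(1)$ is bounded uniformly in $M$. So we can arrange that $\max_{j\le w}|\tilde X(j)-bj-\sigma B(j)|$ has $L^p$ norm at most $Cw^{1/p}$. By Doob's inequality, the same bound holds for the largest oscillation of $\tilde X$ or $B$ on one of the $w$ unit intervals. Also, since $M\ge\sqrt\ell$ and $p>2$,
\[
|b|w+|\sigma-1|\sqrt w\le C\ell^{(3-p)/2}\le C\ell^{1/p}.
\]
Therefore
\begin{equation}\label{eq:Yp}
\|Y\|_p\le C\ell^{1/p}=o(r\sqrt\ell)=o(M/k).
\end{equation}

A block contains at most $(Ck/j)^{2j}$ totally ordered sets of $j$ cells. By a union bound, the largest such set on which $Y>y$ has mean size at most $Ck\sqrt{\P(Y>y)}$. Integrating in $y$, as in \cite{Mar}, gives $\E Z\le Ck\|Y\|_p=o(M)$.

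To pass to exponential moments, write $Z\le Z'+Z''$. Here $Z'$ is defined like $Z$ with $Y\wedge M$ in place of $Y$, and $Z''$ is the sum of $Y1_{\{Y>M\}}$ over the whole block. For $Z'$ we use the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}. Reveal the antidiagonals of the block in order, and stop when the maximum over the revealed cells first exceeds $M$. It is then at most $2M$. Given the revealed cells, the maximum over the remaining ones is stochastically dominated by $Z'$. Hence
\[
\P(Z'>x+2M)\le\P(Z'>M)\,\P(Z'>x),\qquad x\ge0 .
\]
Thus $\P(Z'>(2j-1)M)\le\P(Z'>M)^j$. Since $Z'/M\to0$ in probability, $\E e^{KZ'/M}\to1$ for every $K$. For $Z''$, H\"older's inequality with \eqref{eq:UI} and \eqref{eq:Yp} gives
\[
\log\E e^{KZ''/M}\le k^2\,\E\bigl[e^{KY/M};Y>M\bigr]\le C_Kk^2\,\P(Y>M)^{2/p}\le C_K\frac{k^2\|Y\|_p^2}{M^2}\longrightarrow0 .
\]
Cauchy--Schwarz now yields \eqref{eq:Z}.
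\end{proof}

A \emph{chain} $P$ of length $m$ is a sequence of $m$ distinct points of $\{1,\dots,n\}\times(0,N]$ that is nondecreasing in both coordinates. In the lattice case the times must be integers. The measure $dP$ counts lines, and is Lebesgue measure or counting measure in time, according to the model. The total measure of the chains of length $m\ge1$ is at most
\begin{equation}\label{eq:vol}
\frac{(n+m)^m(N+m)^m}{(m!)^2}\le\Bigl(\frac{e^2(n+m)(N+m)}{m^2}\Bigr)^m .
\end{equation}
Let $B(P)$ be the maximum of $B(\pi)$ over paths with $t_{i-1}\le s\le t_i$ for every $(i,s)\in P$. The following lemma is the source of the factor $A$.

\begin{lemma}\label{lem:chains}
Uniformly over $0\le m\le\eps v$, $0<\theta\le1/M$ and $x\in\mathbb R$, the integral over chains of length $m$ satisfies
\[
\int\P\bigl(B(P)\ge x\bigr)\,dP\le\Bigl(\frac A{\sqrt{\theta M}}\Bigr)^m\exp\{\Lambda(\theta)-\theta x+\rho(\eps)v\}.
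\]
\end{lemma}

\begin{proof}
By Markov's inequality it is enough to bound $\int\E e^{\theta B(P)}dP$. The case $m=0$ is \eqref{eq:mgf}. Under (I), use $B(P)\le L_n(N)$ and \eqref{eq:mgf}, and note that \eqref{eq:vol} is at most $(CAv^2/m^2)^m\le A^me^{\rho(\eps)v}$.

Assume (II). Then $\lambda:=\theta\sqrt\ell\le\frac12$, and $\Lambda_{k,\ell t}(\theta)=\Lambda_{k,t}(\lambda)$. Let
\[
f(a)=t(\lambda^2/2+a\lambda)+k\log(1+\lambda/a),
\]
and let $a_0\in[\frac34,1]$ solve $a_0(a_0+\lambda)=1$. We have $f'(a_0)=\lambda(t-k)$, and $f''(a)\le16\lambda k$ for $a\ge\frac12$. Choosing $a=a_0-\frac{t-k}{16(k+t)}$ in \eqref{eq:Lambda} gives
\begin{equation}\label{eq:curv}
\Lambda_{k,t}(\lambda)\le f(a_0)-\frac{\lambda(t-k)^2}{32(k+t)} .
\end{equation}
The term $f(a_0)$ is linear in $(k,t)$. Its coefficient of $k$ is at most $1$, and it equals $\Lambda(\theta)$ at $k=t=n$.

Now $B(P)$ is a sum of independent passage times distributed as $L_{k_j}(\ell s_j)$, $0\le j\le m$, where $\sum k_j=n+m$ and $\sum s_j=n$. Put $\mu=\eps v/n$. By \eqref{eq:mgf} and \eqref{eq:curv},
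\[
\E e^{\theta B(P)}\le e^{\Lambda(\theta)+m+\mu(2n+m)}\prod_{j=0}^m\exp\Bigl\{-\mu(k_j+s_j)-\frac{\lambda(s_j-k_j)^2}{32(k_j+s_j)}\Bigr\}.
\]
By the arithmetic-geometric mean inequality, the $j$th factor is at most $\exp\{-\frac12\mu k_j-\frac14\sqrt{\lambda\mu}\,|s_j-k_j|\}$. Drop the last factor, and integrate each of the others freely over its line count $k_j$ and its duration $\ell s_j$. For either time measure, each contributes at most
\[
C\ell\,\lambda^{-1/2}\mu^{-3/2}\le C\eps^{-3/2}A/\sqrt{\theta M},
\]
where we used \eqref{eq:scales}. Finally, $e^{m+\mu(2n+m)}(C\eps^{-3/2})^m\le e^{\rho(\eps)v}$.
\end{proof}

\begin{lemma}\label{lem:upper}
For large $n$, $\ \P(G\ge z-\eps D)\le\exp\{-\Phi+\rho(\eps)v\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:vol} and \eqref{eq:eta}, the expected number of chains of $\lceil\eps v\rceil$ positive big jumps is at most $(C\eta/\eps^2)^{\lceil\eps v\rceil}$. So the existence of such a chain is negligible. Next, \eqref{eq:scales} gives $nN\le Cv^2A\sqrt{z/M}$. A jump of size at least $z$ therefore occurs somewhere with probability at most $Cv^2e^{-\psi(z)}\le Cv^2e^{-\Phi}$.

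Exclude these two events and the one in Proposition \ref{prop:couple}. If $G\ge z-\eps D$, take a path with $X(\pi)>z-2\eps D$, with integer times in the lattice case. It collects at most $\eps v$ positive big jumps. By \eqref{eq:up} and $vM\le D$,
\begin{equation}\label{eq:Bpi}
B(\pi)\ge z-4\eps D-\textstyle\sum^+x .
\end{equation}
We distinguish three cases, and in each we select a chain $P$ among these jumps. Since $B$ is independent of the big jumps, the expected number of chains of jumps with sizes at least $x_1,\dots,x_m$ and with $B(P)\ge x$ is
\[
\prod_{i=1}^m\bar\nu(x_i)\int\P(B(P)\ge x)\,dP .
\]
We bound this by Lemma \ref{lem:chains}, using that $\Lambda'\le z$, and so $\Lambda(\theta)\le\theta z$, on $[0,1/M]$.

\emph{Case 1: $\pi$ collects a jump of size at least $D$.} The largest one lies in $[y,2y)$, where $y=2^jD\le z$ for some $j\ge0$. Let $P$ consist of this jump alone. By \eqref{eq:Bpi}, $B(P)\ge z-C\eps vy$. With $\theta=1/y$, the probability is at most $e^{-\psi(y)+\rho(\eps)v}$. We have $\psi(y)\ge\Phi$ because $J(z-y)=0$, and $e^{-\psi(y)}\le2^{-j}$ by \eqref{eq:psi}. The sum over $j$ is thus at most
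\[
e^{-(1-\eps)\Phi+\rho(\eps)v}\sum_{j\ge0}2^{-\eps j}\le e^{-\Phi+\rho(\eps)v}.
\]

In the remaining cases, round the sizes of the positive big jumps down to multiples of $M$. Select jumps in decreasing order of size until their rounded sum reaches $D$ or none is left. Let $P$ be the selected chain, which may be empty. Let $x_1,\dots,x_m$ be its rounded sizes, in the order of the chain, and put $y=\sum x_i<2D$. The number of possible lists $(x_1,\dots,x_m)$ is at most
\[
\sum_{m\le\eps v}\binom{\lceil2D/M\rceil}m\le e^{\rho(\eps)v},
\]
so it suffices to treat a single list.

\emph{Case 2: $y<D$.} All the jumps were selected, so $B(P)\ge x:=z-y-5\eps D$. Let $\theta_0=J'(x)\le1/M$, so that $\Lambda(\theta_0)-\theta_0x=-J(x)$. Take $\theta=\max\{\theta_0,\eps/M\}$. By \eqref{eq:J},
\[
\Lambda(\theta)-\theta x\le-J(x)+\frac\eps M(z-x)\le-J(z-y)+C\eps v .
\]
Also $A\bar\nu(x_i)/\sqrt{\theta M}\le\eps^{-1/2}e^{-\psi(x_i)}$. The probability is therefore at most
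\begin{equation}\label{eq:case2}
\exp\Bigl\{-J(z-y)-\sum\psi(x_i)+\rho(\eps)v\Bigr\}\le e^{-\Phi+\rho(\eps)v}.
\end{equation}

\emph{Case 3: $y\ge D$.} Let $x_*=\min x_i$. Each unselected jump has rounded size at most $x_*$, so $B(P)\ge x:=z-y-5\eps D-\eps vx_*$. Take $\theta=\eps/x_*$. Then $\Lambda(\theta)-\theta x\le\theta(z-x)\le C\eps v$. Once more $A\bar\nu(x_i)/\sqrt{\theta M}\le\eps^{-1/2}e^{-\psi(x_i)}$, and now $J(z-y)=0$. So the bound \eqref{eq:case2} holds here too.
\end{proof}

For the matching bound we place the jumps of a nearly optimal list in \eqref{eq:Phi} in regions that a path can visit cheaply.

\begin{lemma}\label{lem:lower}
For large $n$, $\ \P(G\ge z)\ge\exp\{-\Phi-C\eps v\}$.
\end{lemma}

\begin{proof}
Choose $x_1,\dots,x_m\in[M,z]$, with sum $y$, such that $J(z-y)+\sum\psi(x_i)\le\Phi+1$. By \eqref{eq:psi}, $m=o(v)$. Since $\psi>0$ and $J(z-y)=0$ for $y\ge D$, we may delete terms so that $y\le2z$. Put $\xi=(D-y)_++4\eps D$. By \eqref{eq:J},
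\begin{equation}\label{eq:xi}
J(2\sqrt{nN}+\xi)\le J(z-y)+C\eps v .
\end{equation}
By concavity of $J'$, the left side is at least $\eps^2v$, so it tends to infinity.

We construct disjoint regions $R_1,\dots,R_m$ with two properties. First, $R_i$ has measure at least $c\sqrt\eps\,A\sqrt{x_i/M}$. Second, any choice of one point from each region is a chain $P$ with strictly increasing times, and uniformly in this choice,
\begin{equation}\label{eq:goal}
\P\bigl(B(P)>z-y+2\eps D\bigr)\ge\exp\{-J(z-y)-C\eps v\}.
\end{equation}

Under (I), take consecutive intervals at the start of the first line, of lengths $\lceil A\sqrt{x_i/M}\rceil$. By Cauchy--Schwarz and \eqref{eq:scales}, their total length $T$ is at most $2A\sqrt{my/M}=o(Av)=o(N)$. Require that $B_1(T)\ge0$ and that the passage time from $(1,T)$ to $(n,N)$ be at least $2\sqrt{nN}+\xi$. These events are independent, and together they give $B(P)\ge z-y+4\eps D$. We have $J_{n,N-T}(x)=J(x\sqrt{N/(N-T)})$ and $z\asymp D$, so shortening the lines changes the cost by $o(v)$. Lemma \ref{lem:BM} and \eqref{eq:xi} now give \eqref{eq:goal}.

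Under (II), set
\[
k_i=\Bigl\lceil\frac nv+\frac{\eps x_i}{\sqrt\ell}\Bigr\rceil,\qquad h_i=\frac12\Bigl(\frac{\eps k_ix_i}{\sqrt\ell}\Bigr)^{1/2}\le\frac{k_i}2 .
\]
Define points $q_0=(1,0)$ and $q_i=q_{i-1}+(3k_i,3k_i\ell)$, and regions
\[
R_i=q_{i-1}+\{(j,t):k_i\le j\le2k_i,\ |t-j\ell|\le h_i\ell\}.
\]
The measure of $R_i$ is at least $k_ih_i\ell\ge\frac12(n/v)^{3/2}\ell^{3/4}\sqrt{\eps x_i}$, which is large enough by \eqref{eq:scales}. The rectangle from $q_m$ to $(n,N)$ has $n'=n-3\sum k_i\ge(1-C\eps)n$ lines, each of length $n'\ell$.

Suppose the chosen point of $R_i$ is $q_{i-1}+(j,(j+h)\ell)$. By \eqref{eq:c0}, with probability at least $c_0^2$ the best path from $q_{i-1}$ to $q_i$ through this point has weight at least
\[
2\sqrt\ell\Bigl(\sqrt{j(j+h)}+\sqrt{(3k_i-j)(3k_i-j-h)}\Bigr)\ge2\sqrt\ell\Bigl(3k_i-\frac{h^2}{k_i}\Bigr)\ge6k_i\sqrt\ell-\frac{\eps x_i}2 .
\]
Here we used $\sqrt{1+u}\ge1+u/2-u^2/2$ for $|u|\le1$. Require this for every $i$, which has probability at least $c_0^{2m}=e^{-o(v)}$. Independently, require that the passage time from $q_m$ to $(n,N)$ be at least $2n'\sqrt\ell+\xi$. By Lemma \ref{lem:BM}, the logarithmic cost of this is at most $1+o(1)$ times
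\[
J_{n',n'\ell}(2n'\sqrt\ell+\xi)=\frac{n'}n\,J\Bigl(2\sqrt{nN}+\frac n{n'}\,\xi\Bigr)\le J(z-y)+C\eps v .
\]
On these events $B(P)\ge2\sqrt{nN}+\xi-\eps y/2$. Considering $y\le2D$ and $y>2D$ separately shows that this exceeds $z-y+2\eps D$. This proves \eqref{eq:goal}.

We now reveal the environment in three stages. First reveal the positive big jumps. The region $R_i$ contains one of size at least $x_i$ with probability at least $1-\exp\{-c\sqrt\eps\,e^{-\psi(x_i)}\}$. By \eqref{eq:psi} and $m=o(v)$, this happens for all $i$ with probability at least $\exp\{-\sum\psi(x_i)-o(v)\}$. On this event, choose one such jump in each region to form $P$.

Next reveal $(\tilde X,B)$. By \eqref{eq:goal} and Proposition \ref{prop:couple}, with conditional probability at least $\exp\{-J(z-y)-C\eps v\}$ we have both $B(P)>z-y+2\eps D$ and a coupling error of at most $\eps D$. By continuity of $B$, we can then choose a path with $t_{i-1}<s\le t_i$ for all $(i,s)\in P$ and $\tilde X(\pi)>z-y+\eps D$. In either model, this path collects the chosen jumps.

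Finally reveal the negative big jumps. The path avoids all of them with conditional probability at least $\exp\{-C(N+n)\tau/M^2\}$, which is $e^{-o(v)}$ by \eqref{eq:eta}. In that case \eqref{eq:low} gives $X(\pi)\ge z+\eps D-mM\ge z$. Multiplying the three probabilities proves the lemma.
\end{proof}

Theorem \ref{thm:main} follows from Lemmas \ref{lem:upper} and \ref{lem:lower} by letting $\eps\to0$ after $n\to\infty$.

\begin{remark}
In the lattice case the theorem also holds for the polymer free energy $b^{-1}\log\sum_\pi e^{bX(\pi)}$ at any fixed inverse temperature $b>0$, where the sum is over lattice paths. The free energy lies between $G$ and $G+b^{-1}\log\binom{N+n}n$. The difference is $O(n\log\ell)=o(D)$, so the same two lemmas apply.
\end{remark}

\section{Proof of Corollaries \ref{cor:iff} and \ref{cor:ex}}

It remains to evaluate $\Phi$. By \eqref{eq:J} we have $J(z-y)\ge v-y/M$ for $y\ge0$. Consequently
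\begin{equation}\label{eq:nojump}
\psi(x)\ge x/M\ \text{ for all }x\in[M,z]\quad\Longrightarrow\quad\Phi=v .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Let $g(u)=-\log(\ell\,\bar\nu(u\sqrt\ell))$. This function is nondecreasing, and finite variance gives $g(u)\to\infty$ for each fixed $u>0$. For fixed $r$, the ratios $M/\sqrt\ell$, $A/\ell$ and $z/(n\sqrt\ell)$ are constant, and
\[
\psi(u\sqrt\ell)=g(u)-\tfrac12\log u+O(1).
\]
If \eqref{eq:crit} holds, these properties show that $g(u)/u\to\infty$ uniformly over $u\sqrt\ell\in[M,z]$. Then \eqref{eq:nojump} applies, and Theorem \ref{thm:main} gives \eqref{eq:GUE}.

If \eqref{eq:crit} fails, there are $K>0$ and $u_n\in[1,n]$ with $g(u_n)\le Ku_n$ along a subsequence. Since $g(1)\to\infty$, we have $u_n\to\infty$. Fix $r\ge1$. Then $x=u_n\sqrt\ell$ lies in $[M,z]$, and eventually $\psi(x)\le2Ku_n$. Using $\lceil n/u_n\rceil$ copies of $x$ in \eqref{eq:Phi} gives
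\[
\Phi/n\le\JG(r-\tfrac12)+4K .
\]
Since $\JG'(r)\to\infty$, the right side is smaller than $\JG(r)$ for large $r$. For such $r$, \eqref{eq:GUE} fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
For $x\ge M$ we have $1\le A\sqrt{x/M}\le x^5$. Hence $\psi(x)=-\log\bar\nu(x)+O(\log x)$ uniformly. Since $M\to\infty$, part (a) follows from \eqref{eq:nojump}.

In part (b), $\psi(x)=(1+o(1))cx^\gamma$ uniformly in $x\ge M$. As $x^\gamma$ is subadditive, it is enough, up to an error $o(v)$, to use at most one jump in \eqref{eq:Phi}, of size $y\in[M,D]$. Allowing $0<y<M$ changes the minimum by at most $1$, because then $J(z-y)\ge v-1$. This proves the formula, and the substitution $y=2u\sqrt{nN}$ gives the stated limit. The infimum in \eqref{eq:crit} is asymptotic to $c(nN)^{\gamma/2}/n$, which diverges exactly when $n=o(N^{\gamma/(2-\gamma)})$.

In part (c), $r=\frac12tn^{-2/3}$ and $v\sim\frac43t^{3/2}$. The bound on $a$ is equivalent to $(1-a)(\frac12-\frac1\alpha)>\frac{2a}3$, so (II) holds for $p$ close to $\alpha$. Both $M$ and $D$ are $N^{1/2-a/6+o(1)}$, and $A=N^{1+2a/3+o(1)}$. Therefore $\inf_{x\ge M}\psi(x)$ and $\psi(D)$ both equal $(\beta+o(1))\log N$. Every nonempty list in \eqref{eq:Phi} costs at least this much, and the single jump $x_1=D$ attains it. Thus $\Phi=\min\{v,(\beta+o(1))\log N\}$, and Theorem \ref{thm:main} completes the proof.
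\end{proof}

\end{document}
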